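# Exact Tensor Completion by Convex Optimization With Nearly Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of a low-rank tensor from a random subset of its entries. For an incoherent $n\times\cdots\times n$ tensor of order $d\ge3$, the best known guarantees for convex programs need about $n^{3/2}$ entries, although a tensor of fixed rank has only $O(n)$ parameters. We close this gap. Minimizing the norm generated by rank-one tensors with flat factors recovers a tensor of multilinear rank $r$ and coherence $\mu$ exactly from $O((\mu r)^{d-1}n\log^2n)$ entries. No decoder can improve on this by more than one logarithmic factor. For a sum of $r$ orthogonal rank-one terms, $O(\mu^{d-1}rn\log^2n)$ entries suffice. Both results follow from one robust null space property, which allows unequal dimensions and ranks, gives stability under noise, and involves no condition number. The results concern the number of samples; the norm is not known to be computable in polynomial time.

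## 1 Introduction

Tensor completion is the reconstruction of a low-rank array with three or more indices from a few of its entries. For matrices, nuclear norm minimization is exact as soon as the number of entries exceeds the information-theoretic limit by a logarithmic factor. For tensors, it has remained open whether any convex program does the same. We show that one does. The contributions are as follows.

- For low multilinear rank, we obtain exact recovery from $O((\mu r)^{d-1}n\log^2n)$ entries. This removes the $n^{3/2}$ term from the bound of Yuan and Zhang [22]. The dependence on dimension, rank and coherence is optimal up to one logarithm.
- For sums of $r$ orthogonal rank-one terms, we obtain exact recovery from $O(\mu^{d-1}rn\log^2n)$ entries. For bounded $\mu$, this is the number of parameters times $\log^2n$.

We do not give a polynomial-time algorithm. Barak and Moitra [1] give evidence that efficient noise-tolerant completion is impossible well below $n^{3/2}$ entries. Our results show that neither convexity nor the demand for exact recovery is responsible for this barrier.

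## 2 Tensor Completion

### 2.1 Problem Formulation

Fix $d\ge3$ and consider tensors in $\mathbb R^{n_1\times\cdots\times n_d}$. Put $n=\max_an_a\ge2$ and $D=\prod_an_a$. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences.

We write $\|Z\|_2$ for the Euclidean norm and $e_\omega$ for the basis tensor with index $\omega=(\omega_1,\dots,\omega_d)$. A *mode-$a$ fiber* is the vector obtained by fixing all indices except the $a$-th. For a tuple of vectors $u=(u_1,\dots,u_d)$, put
$$u^\otimes=u_1\otimes\cdots\otimes u_d,\qquad Z(u)=\langle Z,u^\otimes\rangle .$$
The spectral norm $\|Z\|_\sigma$ is the maximum of $Z(u)$ over unit vectors. Its dual is the nuclear norm $\|Z\|_*$.

The set $\Omega$ of observed indices is *sampled at rate $p$*, meaning that each index is included independently with probability $p$. The expected sample size is $m=pD$. The projection $P_\Omega$ sets the unobserved entries to zero.

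Fix $\theta=(\theta_1,\dots,\theta_d)$ with $1/n_a\le\theta_a\le1$.

**Definition 1.** A tensor $X$ is **$(k,\theta)$-incoherent** if
$$X=\sum_{s=1}^kX_s,\qquad X_s\in U_{1,s}\otimes\cdots\otimes U_{d,s},$$
where, for each $a$, the subspaces $U_{a,1},\dots,U_{a,k}\subseteq\mathbb R^{n_a}$ are nonzero and mutually orthogonal, and their orthogonal projections satisfy $\|P_{a,s}e_i\|_2^2\le\theta_a$ for all $i$.

The case $k=1$ is the usual multilinear rank (Tucker) model. The case of one-dimensional subspaces is the orthogonal model. Throughout, we put
$$\Theta=\prod_a\theta_a,\qquad\theta_*=\min_a\theta_a,\qquad\nu=k\Theta/\theta_* .$$

### 2.2 Literature Review

Exact matrix completion was established by Candès and Recht [4] and sharpened in [5, 10]. Chen [6] showed that $O(\mu rn\log^2n)$ entries suffice under the standard incoherence condition alone. This is within one logarithm of the lower bound in [5].

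For tensors, take $n_a=n$ and bounded coherence. Yuan and Zhang [21] proved that nuclear norm minimization is exact for $d=3$ with $r^{1/2}n^{3/2}+r^2n$ entries, up to logarithms. In [22] they introduced an incoherent nuclear norm, in which all but two factors of each rank-one term have small entries. For every $d$, it is exact with
$$O\big((r^{(d-1)/2}n^{3/2}+r^{d-1}n)\log^2n\big)\tag{1}$$
entries. The polynomial-time methods for $d=3$ in [13, 14, 19] also use at least $n^{3/2}$ entries. In particular, Potechin and Steurer [14] recover orthogonal tensors from $rn^{3/2}$ entries, up to logarithms, by semidefinite programming.

Two kinds of results are known with nearly $n$ entries. First, convex programs based on bounded factors predict the missing entries approximately [1, 9, 12]. Their error bounds remain positive even without noise. Second, a *generic* tensor of fixed rank is determined by about $n\log n$ random entries [11]. That result provides neither a convex program nor a quantitative stability bound.

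### 2.3 The Flat Nuclear Norm

Call a tuple $u$ **flat** if $\|u_a\|_2\le1$ and $\|u_a\|_\infty^2\le\theta_a$ for every $a$.

**Definition 2.** The **flat nuclear norm** is
$$\|Z\|_\theta=\min\Big\{\sum_jc_j:\ Z=\sum_jc_j(u^{(j)})^\otimes,\ c_j\ge0,\ u^{(j)}\text{ flat}\Big\}.$$

This is essentially the atomic norm that Barak and Moitra [1] considered for approximate prediction. Given data $y$ and a noise level $\epsilon\ge0$, the decoder is
$$\hat X\in\operatorname*{argmin}_Z\|Z\|_\theta\quad\text{s.t.}\quad\|P_\Omega Z-y\|_2\le\epsilon.\tag{2}$$

### 2.4 Our Contributions

We prove that (2) is exact by constructing a dual certificate supported on $\Omega$. With so few samples, the error of the certificate cannot be small in spectral norm. We show that a weaker property suffices: the error must be a small multiple of $\alpha^2$ on flat tuples at distance $\alpha$ from the subspaces of $X$. The main technical result, Lemma 5, establishes this at all scales $\alpha$ simultaneously.

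Several ingredients are borrowed. The certificate is built by the golfing scheme of Gross [10], applied to tensors in [21, 22]. Tracking fiber norms during golfing follows Chen [6]. The chaining argument is in the style of Rudelson and Vershynin [15, 16]. The reduction from flat vectors to sparse ones uses the polytope decomposition of Cai and Zhang [2] and Xu and Xu [20].

Sections 3 and 4 state the results. Section 5 compares them with earlier work, and Section 6 gives two examples. All proofs are in Section 7.

## 3 Main Results – I: Incoherent Block Tensors

### 3.1 Robust Null Space Property

The first result is a version, for one fixed tensor, of the robust null space property of compressed sensing [8, Chapter 4].

**Theorem 1.** There is a constant $C_0$, depending only on $d$, with the following property. Let $X$ be $(k,\theta)$-incoherent, and let
$$p\ge C_0\,\nu\log^2n.\tag{3}$$
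Then, with probability at least $1-n^{-10}$, every tensor $H$ satisfies
$$\|H\|_2\le\frac{36d}{\sqrt p}\Big(\|X+H\|_\theta-\|X\|_\theta+\tau\|P_\Omega H\|_2\Big),\qquad\tau=C\sqrt{kD\Theta/p}.\tag{4}$$

### 3.2 Error Bounds on the Recovered Tensor

**Theorem 2.** Suppose that (4) holds. Let $y=P_\Omega X'+\eta$, where $X'$ is any tensor and $\|\eta\|_2\le\epsilon$. Then every solution of (2) satisfies
$$\|\hat X-X\|_2\le\frac{36d}{\sqrt p}\big[(1+\tau)\|X'-X\|_\theta+2\tau\epsilon\big].$$
In particular, if $X'=X$ and $\epsilon=0$, then $X$ is the unique solution.

### 3.3 A Lower Bound on the Sample Complexity

**Theorem 3.** Let $k=1$, and order the modes so that $\theta_1=\theta_*$. Let $r\ge1$ be an integer with $r\lceil1/\theta_a\rceil\le n_a$ for all $a$. Suppose that
$$p\le\min\{1/2,\ 2^{-d-1}\nu\log n_1\}.$$
Then, for every decoder, there is a $(1,\theta)$-incoherent tensor of multilinear rank $(r,\dots,r)$ that the decoder recovers from noiseless entries with probability at most $e^{-\sqrt{n_1}/2}$.

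## 4 Main Results – II: Multilinear Rank and Orthogonal Tensors

Suppose that the mode-$a$ fibers of $X$ span a subspace of dimension $r_a$, with projection $P_a$. Then $X$ has *multilinear rank* $(r_1,\dots,r_d)$ and *coherences* $\mu_a=(n_a/r_a)\max_i\|P_ae_i\|_2^2$.

**Theorem 4.** For such a tensor, take $\theta_a=\mu_ar_a/n_a$. If
$$m\ge C_0\max_a\Big(n_a\prod_{b\ne a}\mu_br_b\Big)\log^2n,$$
then (2) recovers $X$ exactly from noiseless entries with probability at least $1-n^{-10}$. For equal dimensions, ranks and coherences, the condition is $m\ge C_0(\mu r)^{d-1}n\log^2n$.

**Theorem 5.** Let $n_a=n$ and $X=\sum_{s=1}^r\sigma_s\,v_{1,s}\otimes\cdots\otimes v_{d,s}$ with arbitrary real $\sigma_s$. Suppose that, for each $a$, the vectors $v_{a,1},\dots,v_{a,r}$ are orthonormal and $\|v_{a,s}\|_\infty^2\le\mu/n\le1$. Take $\theta_a=\mu/n$. If
$$m\ge C_0\,\mu^{d-1}rn\log^2n,$$
then (2) recovers $X$ exactly from noiseless entries with probability at least $1-n^{-10}$.

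## 5 Discussion of Our Contributions

### 5.1 Multilinear Rank

Theorem 4 keeps the second term of (1) and removes the first. For fixed rank, this saves a factor of $\sqrt n$. To our knowledge, it is the first exact guarantee for a convex program with substantially fewer than $n^{3/2}$ uniformly sampled entries. For equal dimensions, Theorem 3 shows that it is within one logarithm of the limit for all decoders.

With equal dimensions, the decoder need not know the rank or the coherence. One can set every $\theta_a$ equal to $(p/(C_0\log^2n))^{1/(d-1)}$. Theorem 1 then covers any tensor for which $m\ge C_0(\max_a\mu_ar_a)^{d-1}n\log^2n$.

### 5.2 Orthogonal Tensors

For $d=3$, Theorem 5 saves a factor of $\sqrt n$ over [14], up to logarithms, at the price of giving up polynomial running time. Table 1 summarizes the comparison.

| Method | Model | Entries | Recovery | Known to run in polynomial time |
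|---|---|---|---|---|
| Nuclear norm [21] | multilinear, $d=3$ | $r^{1/2}n^{3/2}+r^2n$ | exact | no |
| Incoherent nuclear norm [22] | multilinear | $r^{(d-1)/2}n^{3/2}+r^{d-1}n$ | exact | no |
| Sum of squares [14] | orthogonal, $d=3$ | $rn^{3/2}$ | exact | yes |
| Bounded factors [9, 12] | rank $r$ | $r^{O(d)}n$ | approximate | no |
| Theorem 4 | multilinear | $r^{d-1}n$ | exact | no |
| Theorem 5 | orthogonal | $rn$ | exact | no |

*Table 1: Sufficient sample sizes for bounded coherence, with logarithms omitted.*

## 6 Examples

**Example 1: the ordinary nuclear norm does not suffice.** Let $n_a=n$, and let every entry of $X$ equal $n^{-d/2}$. Then $\|X\|_*=1$, whereas $\|P_\Omega X\|_*\le|\Omega|n^{-d/2}$. Thus nuclear norm minimization fails whenever $|\Omega|<n^{d/2}$. The flat norm makes such spiky competitors expensive, because $\|e_\omega\|_\theta\ge\Theta^{-1/2}$.

**Example 2: identifiability does not imply convex recovery.** For $j\in\mathbb Z_{2n}$, let $x_j\in\mathbb R^n$ have as its $i$-th entry the distance from $i$ to $j$ on the cycle $\mathbb Z_{2n}$. Distinct vectors $x_j$ agree in at most one entry, so any two entries identify $j$.

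However, $(x_{j-1}+x_{j+1})/2=x_j\pm e_i$, where $i\equiv j\pmod n$. Let $R$ be any convex function. Summing Jensen's inequality around the cycle shows that $R((x_{j-1}+x_{j+1})/2)\le R(x_j)$ for some $j$. That $x_j$ can be the unique minimizer only if entry $i$ is observed. Hence every convex regularizer needs a constant fraction of all entries for this model. Under entrywise sampling, then, a result such as Theorem 1 cannot be deduced from identifiability alone.

## 7 Proofs of Main Results

### 7.1 Polytope Decomposition and Probabilistic Tools

We use the following form of the polytope decomposition lemma of [2, 20].

**Lemma 1.** Let $\ell$ be an integer. A vector $v$ with $0\le v_i\le1$ and $\sum_iv_i\le\ell$ is a convex combination of indicator vectors of sets of size at most $\ell$.

**Proof:** A vertex of this polytope cannot have two fractional coordinates, since they could be perturbed in opposite directions. If it had exactly one, the sum constraint would be slack, and that coordinate could be perturbed alone. $\square$

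The next lemma collects standard consequences of the matrix Chernoff and Bernstein inequalities [18].

**Lemma 2.** Let $M_i$ be independent positive semidefinite $N\times N$ matrices of operator norm at most $B$.

(a) If $\|\mathbb E\sum_iM_i\|\le v$, then $\|\sum_iM_i\|\le2v+Bt$ with probability at least $1-Ne^{-t}$.

(b) If $\mathbb E\sum_iM_i=p\,\mathrm{Id}$, then $\sum_iM_i\succeq(p/2)\mathrm{Id}$ with probability at least $1-Ne^{-p/(8B)}$.

(c) Let $z_i\in\mathbb R^N$ be independent and centered, with $\|z_i\|_2\le B$ and $\sum_i\mathbb E\|z_i\|_2^2\le v$. Then $\|\sum_iz_i\|_2\le\sqrt{2vt}+Bt$ with probability at least $1-(N+1)e^{-t}$.

The last tool is a known chaining estimate of the kind used in [15]. We derive it from standard theorems.

**Lemma 3.** Let $f_1,\dots,f_M$, with $M\ge2$, be vectors of length at most one that span a Euclidean space. Put $|h|=\max_i|\langle f_i,h\rangle|$. Let $S$ be a subset of the Euclidean unit ball containing $0$. Let $(G_h)_{h\in S}$ be a continuous process with $G_0=0$ and
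$$\Pr\{|G_h-G_{h'}|>z|h-h'|\}\le2e^{-z^2/2}\qquad\text{for all }z>0.$$
Then, for $t\ge1$, we have $\sup_S|G_h|\le C(\log M+\sqrt t)$ with probability at least $1-e^{-t}$.

**Proof:** Distances are measured in $|\cdot|$, in which $S$ has diameter at most $2$. Consider sets $A_j$ with one point for $j=0$ and at most $2^{2^j}$ points for $j\ge1$. Generic chaining [7, Theorem 3.2] gives, with the stated probability,
$$\sup_S|G_h|\le C\Big(\sup_{h\in S}\sum_j2^{j/2}\operatorname{dist}(h,A_j)+\sqrt t\Big).$$
The sets need not lie in $S$, since moving them into $S$ costs only a constant factor.

Let $\varepsilon_j$ be the smallest radius at which a set of the size allowed for $A_j$ covers the Euclidean ball. The dual Sudakov inequality gives $2^j\varepsilon_j^2\le C\log M$. The ellipsoid theorem for 2-convex bodies [17, Section 4.1] provides sets $A_j$ such that every $h$ in the ball satisfies
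$$\sum_j2^j\operatorname{dist}(h,A_j)^2\le C\sup_j2^j\varepsilon_j^2\le C\log M.$$
By Cauchy–Schwarz, the terms with $2^j<M^2$ contribute at most $C\log M$ to the chaining sum.

For $2^j\ge M^2$, use instead Euclidean nets of mesh $3\cdot2^{-2^j/M}$. These have the allowed size because the dimension is at most $M$. Since $2^j/M\ge2^{j/2}$, these terms contribute at most $C$. $\square$

### 7.2 The Tangent Space and Two Auxiliary Norms

Let $T_s$ be the span of the tensors $u^\otimes$ with $u_a\in U_{a,s}$ for all but at most one $a$. For $s\ne s'$, generators of $T_s$ and $T_{s'}$ have orthogonal factors in some mode, because $d\ge3$. Thus $T=\bigoplus_sT_s$ is an orthogonal sum, and it contains $X$. With $P^\perp_{a,s}=\mathrm{Id}-P_{a,s}$, we have
$$P_{T_s}=\mathrm{Id}\otimes P_{2,s}\otimes\cdots\otimes P_{d,s}+\sum_{a\ge2}P_{1,s}\otimes\cdots\otimes P_{a,s}^\perp\otimes\cdots\otimes P_{d,s}.\tag{5}$$
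The $d$ terms are projections with orthogonal ranges. Consequently
$$\|P_Te_\omega\|_2^2\le d\nu.\tag{6}$$

Let $\mathcal N(Z)$ be the smallest number $c$ such that all entries of $Z$ have magnitude at most $ck\sqrt\Theta$ and, for each $a$, all mode-$a$ fibers have squared length at most $c^2k\Theta/\theta_a$. Since $n_1\theta_1\ge1$, summing over mode-1 fibers gives
$$\|Z\|_2^2\le kD\Theta\,\mathcal N(Z)^2.\tag{7}$$

Let $s\in[k]$, let $I\subseteq[d]$ be nonempty, and let $\alpha>0$. Call a tuple $u$ **$(s,I,\alpha)$-admissible** if

- $\|u_a\|_2\le\alpha$ and $\|u_a\|_\infty^2\le\theta_a$ for $a\in I$;
- $u_a\in U_{a,s}$ and $\|u_a\|_2\le1$ for $a\notin I$.

Let $\Gamma(E)$ be the smallest number such that
$$|E(u)|\le\Gamma(E)\,\alpha^{\min(|I|,2)}$$
for all $s$ and $I$, all $\alpha\in(0,1]$, and all admissible $u$. It satisfies the triangle inequality, and $\Gamma(E)\le\|E\|_\sigma\le\|E\|_2$.

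**Lemma 4.** For every $E$, we have $\Gamma(P_{T^\perp}E)\le(d+1)\Gamma(E)$.

**Proof:** Take $|I|=1$ and $\alpha=\sqrt{\theta_*}$, so that the $\ell_\infty$ constraint is automatic. By scaling, $|E(u)|\le\Gamma(E)\prod_a\|u_a\|_2$ whenever all but one of the $u_a$ lie in $U_{a,s}$. For unit vectors $v_a$, (5) therefore gives
$$|(P_TE)(v)|\le\Gamma(E)\sum_a\sum_s\prod_{b\ne a}\|P_{b,s}v_b\|_2\le d\,\Gamma(E).$$
The last step applies Cauchy–Schwarz in $s$ to two of the $d-1$ factors. Hence $\Gamma(P_TE)\le\|P_TE\|_\sigma\le d\,\Gamma(E)$. $\square$

### 7.3 Concentration on Flat Tensors

The next two lemmas share the following setting. The tensor $Z$ is fixed and $\mathcal N(Z)\le1$. The set $\Lambda$ is sampled at rate $q$, with indicator variables $\xi_\omega$. We put
$$E=q^{-1}P_\Lambda Z-Z,\qquad\lambda=\nu/q,$$
and we assume that $L\ge\max(1,\log n)$ and $\lambda L\le1$.

**Lemma 5.** With probability at least $1-Cn^{d+2}e^{-L}$, we have $\Gamma(E)\le CL\sqrt\lambda$.

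**Proof:** *Step 1: finitely many scales.* It suffices to treat $\alpha^2=\ell\theta_*$ for integers $1\le\ell\le\lceil1/\theta_*\rceil$. Indeed, if $\alpha^2\ge\theta_*$, rounding up at most doubles $\alpha^2$. If $\alpha^2<\theta_*$, multiply the factors indexed by $I$ by $\sqrt{\theta_*}/\alpha$. The result is admissible at scale $\sqrt{\theta_*}$, and homogeneity gives the bound at scale $\alpha$.

At most $2^dn^2$ triples $(s,I,\ell)$ remain. Fix one, and put $\kappa=\min(|I|,2)$. Note that $\theta_*\le\alpha^2\le2$. All suprema below are over admissible tuples.

*Step 2: symmetrization.* Summing first along mode-1 fibers gives
$$\operatorname{Var}E(u)\le q^{-1}\sum_\omega Z_\omega^2\prod_au_a(\omega_a)^2\le\lambda\|u_1\|_\infty^2\prod_{a\ge2}\|u_a\|_2^2\le\lambda\alpha^{2|I|}.$$
Let $\zeta_\omega$ be independent random signs, and define
$$G(u)=q^{-1}\sum_\omega\zeta_\omega\xi_\omega Z_\omega\prod_au_a(\omega_a).$$
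Let $E'$ be an independent copy of $E$. For each fixed $u$, Chebyshev's inequality gives $|E'(u)|\le\sqrt{2\lambda}\,\alpha^{|I|}$ with probability at least $1/2$. Also, $E-E'$ is distributed as a difference of two copies of $G$. Hence, for $z>0$,
$$\Pr\{\sup|E(u)|>2z+\sqrt{2\lambda}\,\alpha^{|I|}\}\le2\Pr\{\sup|(E-E')(u)|>2z\}\le4\Pr\{\sup|G(u)|>z\}.\tag{8}$$

*Step 3: empirical variances.* For each mode $a$, define
$$V_a=\sup_u\ q^{-2}\sum_\omega\xi_\omega Z_\omega^2\prod_{b\ne a}u_b(\omega_b)^2.$$
Put $J=I\setminus\{a\}$ and $K=[d]\setminus(I\cup\{a\})$. For $b\in J$, put
$$\beta_b=\min(\theta_b,\alpha^2),\qquad\ell_b=\lceil\alpha^2/\theta_b\rceil.$$
Then $\ell_b\le\ell$ and $\beta_b\ell_b\le2\alpha^2$. The vector with entries $u_b(i)^2/\beta_b$ satisfies the hypothesis of Lemma 1 with the integer $\ell_b$. The sum defining $V_a$ is linear in each of these vectors.

For the remaining modes, put $g_\omega=\bigotimes_{b\in K}P_{b,s}e_{\omega_b}$, with $g_\omega=1$ if $K$ is empty. Then $\prod_{b\in K}u_b(\omega_b)=\langle g_\omega,\bigotimes_{b\in K}u_b\rangle$. Lemma 1 gives
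$$V_a\le\max_{(S_b)}\Big\|q^{-2}\Big(\prod_{b\in J}\beta_b\Big)\sum_{\omega:\ \omega_b\in S_b\ \forall b\in J}\xi_\omega Z_\omega^2\,g_\omega g_\omega^\top\Big\|,$$
where the maximum is over sets $S_b$ of size at most $\ell_b$. There are at most $(n+1)^{d\ell}$ choices.

Fix a choice. Each summand, including the prefactor, has norm at most
$$q^{-2}\cdot k^2\Theta\cdot\Theta/\theta_a=\lambda^2\theta_*^2/\theta_a.$$
To bound the expectation, sum first over $\omega_a$, using the fiber bound. Summing $g_\omega g_\omega^\top$ over the indices in $K$ then gives a projection. So the expectation has norm at most
$$q^{-1}(k\Theta/\theta_a)\prod_{b\in J}\beta_b\ell_b\le\lambda(\theta_*/\theta_a)(2\alpha^2)^{|J|}.$$
Apply Lemma 2(a) with $t=L+d\ell\log(n+1)\le C\ell L$, and take a union bound. Recall that $\lambda L\le1$ and $\ell\theta_*=\alpha^2$. With probability at least $1-dn^de^{-L}$, we obtain
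$$V_a\le C\lambda\,\frac{\theta_*}{\theta_a}\big(\alpha^{2|I\setminus\{a\}|}+\alpha^2\big)\qquad\text{for all }a.\tag{9}$$

Put $w_a=\alpha$ for $a\in I$, and $w_a=\sqrt{\theta_a}$ otherwise. For $a\in I$, (9) gives $w_a^2V_a\le C\lambda(\alpha^{2|I|}+\alpha^4)$. For $a\notin I$, it gives $w_a^2V_a\le C\lambda\theta_*\alpha^2\le C\lambda\alpha^4$. In both cases,
$$w_a\sqrt{V_a}\le C\sqrt\lambda\,\alpha^\kappa.\tag{10}$$

*Step 4: chaining.* Condition on a sample $\Lambda$ satisfying (10). Parametrize $u$ by $h=(h_a)$, where $h_a=u_a/\alpha$ for $a\in I$ and $h_a=u_a\in U_{a,s}$ otherwise. Then $\|h\|_2\le\sqrt d$. The norm
$$|h|=\max_a\|u_a\|_\infty/w_a$$
has the form required in Lemma 3, with $M\le dn$. Its functionals are $e_i$ for $a\in I$, and $P_{a,s}e_i/\sqrt{\theta_a}$ for $a\notin I$.

To compare two admissible tuples, change one factor at a time. All intermediate tuples are admissible. Thus $G(u)-G(u')$ is a sum of random signs whose coefficient vector has length at most
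$$\sum_a\|u_a-u_a'\|_\infty\sqrt{V_a}\le C\sqrt\lambda\,\alpha^\kappa|h-h'|.$$
By Hoeffding's inequality, Lemma 3 applies after rescaling. With conditional probability at least $1-e^{-L}$,
$$\sup|G(u)|\le C\sqrt\lambda\,\alpha^\kappa\big(\log(dn)+\sqrt L\big)\le CL\sqrt\lambda\,\alpha^\kappa.$$
Now use (8) and take a union bound over $(s,I,\ell)$. $\square$

**Lemma 6.** With probability at least $1-Cn^de^{-L}$,
$$\mathcal N(P_TE)\le C\sqrt{\lambda L}\qquad\text{and}\qquad\|q^{-1}P_\Lambda Z\|_2^2\le3kD\Theta/q.$$

**Proof:** Write
$$P_TE=\sum_\omega(\xi_\omega/q-1)Z_\omega P_Te_\omega.\tag{11}$$
Consider one entry. By (6), its summands have magnitude at most $d\lambda k\sqrt\Theta$ and total variance at most $d\lambda k^2\Theta$. Lemma 2(c), with $t=L$, bounds the entry by $C\sqrt{\lambda L}\,k\sqrt\Theta$.

Next consider the mode-1 fiber with fixed indices $i_2,\dots,i_d$. The other modes are symmetric. By (5), this fiber of $P_Te_\omega$ is
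$$f_\omega=c\,e_{\omega_1}+\sum_{a\ge2}\sum_sc_{a,s}P_{1,s}e_{\omega_1},$$
where
$$c=\sum_s\prod_{b\ge2}P_{b,s}(i_b,\omega_b),\qquad c_{a,s}=P_{a,s}^\perp(i_a,\omega_a)\prod_{b\ne1,a}P_{b,s}(i_b,\omega_b).$$
The vectors $P_{1,s}e_{\omega_1}$ are orthogonal for different $s$. Hence
$$\|f_\omega\|_2^2\le\phi:=d\Big(c^2+\theta_1\sum_{a\ge2}\sum_sc_{a,s}^2\Big),$$
and $\phi$ does not depend on $\omega_1$.

We first sum $\phi$ over $\omega_2,\dots,\omega_d$. The numbers $c$ form a row of the projection $\sum_s\bigotimes_{b\ge2}P_{b,s}$, so their squares sum to at most $k\Theta/\theta_1$. Similarly, the squares of the numbers $c_{a,s}$ sum to at most $\Theta/(\theta_1\theta_a)$. Thus $\sum\phi\le d^2\nu$.

For a pointwise bound, note that $|P_{b,s}(i,j)|\le\theta_b$ and $|P^\perp_{a,s}(i,j)|\le1$. Orthogonality and Cauchy–Schwarz also give
$$\sum_s|P_{2,s}(i,j)|\le\min(1,k\theta_2)\le\sqrt{k\theta_2}.$$
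Therefore $c^2\le k\Theta^2/(\theta_1^2\theta_2)$ and $|c_{a,s}|\le\Theta/(\theta_1\theta_a)$. It follows that $\phi\le d^2k\Theta^2/(\theta_1\theta_*^2)$.

Consequently, the summands of this fiber of (11) have squared length at most $d^2\lambda^2k\Theta/\theta_1$. Summing first over $\omega_1$, their total variance is at most $d^2\lambda k\Theta/\theta_1$. Lemma 2(c) bounds the length of the fiber by $C\sqrt{\lambda L}\sqrt{k\Theta/\theta_1}$. A union bound over entries and fibers proves the first claim.

Finally, (7) and the scalar case of Lemma 2(a) give
$$q^{-2}\sum_\omega\xi_\omega Z_\omega^2\le2kD\Theta/q+k^2\Theta L/q^2.$$
Since $kL/q=\lambda L\theta_*/\Theta\le D$, the second claim follows. $\square$

### 7.4 The Dual Certificate

By duality, choose $W_s$ with $\|W_s\|_\sigma\le1$ and $\langle W_s,X_s\rangle=\|X_s\|_*$. Projection onto $\bigotimes_aU_{a,s}$ preserves both properties, so we take $W_s$ in that space. Put $W=\sum_sW_s\in T$.

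Unit vectors chosen from $U_{1,s},\dots,U_{d,s}$ form a flat tuple. Projecting a nuclear decomposition of $X_s$ onto these subspaces therefore shows that $\|X_s\|_\theta\le\|X_s\|_*$. Hence
$$\langle W,X\rangle=\sum_s\|X_s\|_*\ge\|X\|_\theta.\tag{12}$$

We also have $|W_s(u)|\le\prod_a\|P_{a,s}u_a\|_2$. So the entries of $W_s$ have magnitude at most $\sqrt\Theta$, and its mode-$a$ fibers have squared length at most $\Theta/\theta_a$. These fibers lie in $U_{a,s}$, so they are orthogonal for different $s$. It follows that $\mathcal N(W)\le1$.

**Lemma 7.** If $C_0$ in (3) is large enough, then the following hold with probability at least $1-n^{-10}$.

(a) $\|P_\Omega Z\|_2^2\ge(p/2)\|Z\|_2^2$ for all $Z\in T$.

(b) There is a tensor $Y$ supported on $\Omega$ such that
$$P_TY=W,\qquad\Gamma(Y-W)\le3^{-d}/12,\qquad\|Y\|_2\le C\sqrt{kD\Theta/p}.$$

**Proof:** Let $L=\lceil C_1\log n\rceil$, where $C_1\ge d$ is large, and let $\gamma>0$ be small. Both constants depend only on $d$. Choose $C_0$ so that (3) implies $\nu/p\le\gamma/L^2$.

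Apply Lemma 2(b) on the space $T$ to the matrices $\mathbf 1_{\{\omega\in\Omega\}}(P_Te_\omega)(P_Te_\omega)^\top$. By (6), part (a) fails with probability at most $n^de^{-p/(8d\nu)}\le n^de^{-L}$.

For $1\le j\le L$, put $q_j=(p/2)(2^{-j}+1/L)$. These rates sum to at most $p$. We may therefore realize $\Omega$ so that it contains independent sets $\Omega_j$ sampled at rates $q_j$. Starting from $Z_0=W$, define
$$Y_j=q_j^{-1}P_{\Omega_j}Z_{j-1},\qquad E_j=Y_j-Z_{j-1},\qquad Z_j=-P_TE_j.$$
Then $P_TY_j=Z_{j-1}-Z_j$ and $P_{T^\perp}Y_j=P_{T^\perp}E_j$.

The numbers $\lambda_j=\nu/q_j$ satisfy $\lambda_jL\le2\gamma$ and $\lambda_jL^2\le2^{j+1}\gamma$. Since $Z_{j-1}$ is independent of $\Omega_j$, Lemmas 5 and 6 apply conditionally in each round, after normalizing $Z_{j-1}$. For small $\gamma$, induction gives
$$\mathcal N(Z_j)\le2^{-j},\qquad\Gamma(E_j)\le C\sqrt\gamma\,2^{-j/2},\qquad\|Y_j\|_2\le C2^{-j/2}\sqrt{kD\Theta/p}.$$
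The total failure probability is at most $CLn^{d+2}e^{-L}$. This is at most $n^{-10}$ when $C_1$ is large.

It remains to remove the residual $Z_L$. By (a), the operator $A=P_TP_\Omega P_T$ is invertible on $T$. Put $Y'=P_\Omega A^{-1}Z_L$. Then $P_TY'=Z_L$. Using (7), $4^L\ge D$ and $k\Theta\le\nu$, we get
$$\|Y'\|_2^2=\langle Z_L,A^{-1}Z_L\rangle\le2\cdot4^{-L}kD\Theta/p\le2\gamma.$$

Now put $Y=Y'+\sum_jY_j$. This tensor is supported on $\Omega$, satisfies $P_TY=W$, and obeys the stated Euclidean bound. Since $Y-W=P_{T^\perp}Y$, Lemma 4 gives
$$\Gamma(Y-W)\le\|Y'\|_2+(d+1)\sum_j\Gamma(E_j)\le C\sqrt\gamma.$$
Taking $\gamma$ small completes the proof. $\square$

### 7.5 Robust Null Space Property and Error Bounds

**Proof of Theorem 1:** Work on the event of Lemma 7. We first show that every flat tuple $u$ satisfies
$$Y(u)+\frac1{12d}\|P_{T^\perp}u^\otimes\|_2\le1.\tag{13}$$

Put $\rho_{a,s}=\|P_{a,s}u_a\|_2$ and $\pi_s=\prod_a\rho_{a,s}$. By the arithmetic–geometric mean inequality,
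$$\sum_s\pi_s^{2/d}\le\frac1d\sum_a\sum_s\rho_{a,s}^2\le1.$$
Fix an index $s$ that maximizes $\pi_s$, and put $\alpha^2=\max_a(1-\rho_{a,s}^2)$. Then $\pi_s\le(1-\alpha^2)^{1/2}$. Since $d\ge3$,
$$W(u)\le\sum_{s'}\pi_{s'}\le\pi_s^{1-2/d}\le(1-\alpha^2)^{1/6}\le1-\alpha^2/6.\tag{14}$$

Write $u_a=x_a+z_a$ with $x_a=P_{a,s}u_a$. Then $\|z_a\|_2\le\alpha$. Incoherence gives $\|x_a\|_\infty\le\sqrt{\theta_a}$, so $\|z_a\|_\infty\le2\sqrt{\theta_a}$.

Expand $u^\otimes$ according to the set $I$ of modes in which $z_a$ is chosen. The terms with $|I|\le1$ lie in $T_s$, so $Y-W$ vanishes on them. If $\alpha=0$, there are no other nonzero terms. Otherwise, each remaining term is $2^{|I|}$ times the tensor of an $(s,I,\alpha)$-admissible tuple. Therefore
$$|(Y-W)(u)|\le3^d\,\Gamma(Y-W)\,\alpha^2\le\alpha^2/12.\tag{15}$$
The terms of the expansion are mutually orthogonal, so
$$\|P_{T^\perp}u^\otimes\|_2^2\le\sum_{|I|\ge2}\prod_{a\in I}\|z_a\|_2^2\prod_{a\notin I}\|x_a\|_2^2\le\sum_{a<b}\|z_a\|_2^2\|z_b\|_2^2\le d^2\alpha^4.\tag{16}$$
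Inequalities (14)–(16) prove (13).

Apply (13) to each term of an optimal decomposition of $X+H$. Since $X\in T$, this gives
$$\|X+H\|_\theta\ge\langle W,X\rangle+\langle Y,H\rangle+\frac1{12d}\|P_{T^\perp}H\|_2.$$
By (12), and because $Y$ is supported on $\Omega$,
$$\|P_{T^\perp}H\|_2\le12d\big(\|X+H\|_\theta-\|X\|_\theta+\|Y\|_2\|P_\Omega H\|_2\big).$$
Lemma 7(a) gives $\|P_TH\|_2\le\sqrt{2/p}\,(\|P_\Omega H\|_2+\|P_{T^\perp}H\|_2)$. Hence
$$\|H\|_2\le\frac3{\sqrt p}\big(\|P_\Omega H\|_2+\|P_{T^\perp}H\|_2\big).$$
Combining the last two displays proves (4) for any $\tau\ge1+\|Y\|_2$. Since $kD\Theta/p\ge1$, the stated value of $\tau$ qualifies. $\square$

**Proof of Theorem 2:** Put $H=\hat X-X$. Since $X'$ is feasible in (2), we have $\|X+H\|_\theta-\|X\|_\theta\le\|X'-X\|_\theta$. Since $\|\cdot\|_2\le\|\cdot\|_\theta$, we also have $\|P_\Omega H\|_2\le2\epsilon+\|X'-X\|_\theta$. Substitute both bounds into (4). $\square$

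### 7.6 Sample Complexity Estimates

**Proof of Theorem 3:** We adapt the coupon collector argument of [5]. Put $b_a=\lceil1/\theta_a\rceil$. Partition $[n_1]$ into sets $A_1,\dots,A_r$, each of size at least $b_1$. For $a\ge2$, choose disjoint sets $B_{a,1},\dots,B_{a,r}\subseteq[n_a]$ of size $b_a$. For $\zeta\in\{\pm1\}^{n_1}$, define
$$X^\zeta=\sum_{s=1}^r\Big(\sum_{i\in A_s}\zeta_ie_i\Big)\otimes\mathbf 1_{B_{2,s}}\otimes\cdots\otimes\mathbf 1_{B_{d,s}}.$$
This tensor is $(1,\theta)$-incoherent and has multilinear rank $(r,\dots,r)$.

Each sign $\zeta_i$ affects its own set of $b=\prod_{a\ge2}b_a\le2^{d-1}/\nu$ entries. Independently for each $i$, none of these entries is observed with probability
$$(1-p)^b\ge e^{-2pb}\ge n_1^{-1/2}.$$
Draw $\zeta$ uniformly. Given the data, the unobserved signs are independent and uniform. The average success probability of any decoder is therefore at most
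$$\big(1-\tfrac12n_1^{-1/2}\big)^{n_1}\le e^{-\sqrt{n_1}/2}.$$
Some $\zeta$ has success probability no larger than this average. $\square$

**Proof of Theorems 4 and 5:** In Theorem 4, the tensor is $(1,\theta)$-incoherent and $D\nu=\max_an_a\prod_{b\ne a}\mu_br_b$. In Theorem 5, it is $(r,\theta)$-incoherent with $U_{a,s}=\operatorname{span}(v_{a,s})$, and $D\nu=\mu^{d-1}rn$. In both cases the hypothesis is exactly (3), so Theorems 1 and 2 apply. $\square$

## 8 Conclusions

An explicit norm completes incoherent tensors of any fixed order exactly, from a number of entries that is nearly linear in the dimension. For the multilinear rank model with equal dimensions, the sample size is within one logarithm of the information-theoretic limit. For orthogonal tensors of bounded coherence, it is within two logarithms of the parameter count.

Three questions remain. The first is whether the extra logarithm in (3) is needed. The second concerns noise: as in the matrix bounds of [3], the constants in Theorem 2 grow with the dimension, and we do not claim that they are optimal. The third is whether semidefinite relaxations of the flat nuclear norm can trade running time against sample size between $n$ and $n^{d/2}$ while keeping recovery exact.
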